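# PermitCache: Near-Optimal Online Caching over Arbitrary Compression States via Expiring Permits and Block Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Serving systems increasingly cache an object in one of several compression states, which trade memory against access latency. Paging-style guarantees are known only for special sets of such states. We treat every finite set of states, with any conversion costs obeying the triangle inequality, any object sizes, and any access costs that do not grow with size. We show that the problem is governed by two numbers $D\le\kappa$ computed from the table of conversion costs. For a fixed number of states and a cache holding at most $k$ objects, the optimal deterministic competitive ratio is $\Theta(Dk)$, and the optimal randomized ratio lies between $\Omega(\kappa+\log k)$ and $O(\kappa\log k)$. The upper bounds hold for every $k$, and the lower bounds hold once $k$ exceeds a fixed polynomial in $\kappa$. The randomized lower bound is unconditional and is proved with PCPs of proximity. The five states of ZipMoE have $\kappa<3$ at its reported parameters, so they admit an $O(\log k)$-competitive policy that needs no workload model. In contrast, a single state that is slow to produce can make the ratio polynomial in $k$.

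## 1 Introduction

A cache with little memory and spare compute can store its contents in several forms. ZipMoE (Yang et al., 2026) serves Mixture-of-Experts (MoE) models on edge devices by keeping each expert in one of five states: absent, compressed exponent bits only, sign and mantissa bits only, both parts, or the reconstructed tensor. LatentStore (Wang et al., 2026) makes a similar choice between images and their latent codes. Such a cache must decide both what to keep and in which form.

ZipMoE divides its memory into one pool per state, using a maximum-entropy model of past activations. Its scheduling guarantee concerns one layer with the cache contents given, so it does not say how good those contents are on a changing workload. No fixed division suits every workload. Memory reserved for compressed states is wasted when the active experts fit uncompressed, and a cache of full tensors keeps reading from disk when they fit only in compressed form.

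Competitive analysis gives guarantees without a workload model. For objects that are either absent or resident, the optimal ratios are $\Theta(k)$ deterministically and $\Theta(\log k)$ with randomization (Sleator and Tarjan, 1985; Fiat et al., 1991). Extensions to more states have been developed one model at a time. A system designer, however, chooses the states, and needs an answer to a more general question:

*Which sets of compression states can be managed online as well as an ordinary cache, and what do the others cost?*

In this paper, we answer this question for every set of states of bounded cardinality. The answer is tight up to a constant factor for deterministic policies and up to one factor of $\log k$ for randomized policies. First, we identify an invariant $\kappa$ of the conversion costs and design PermitCache, an $O(\kappa\log k)$-competitive policy that never exceeds the memory budget. Second, we prove that *every* table of conversion costs forces a ratio of $\Omega(\kappa+\log k)$ once $k$ is polynomially large in $\kappa$. Together, the bounds show that a polylogarithmic ratio is achievable if and only if $\kappa$ is polylogarithmic.

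## 2 Background and Motivation

### 2.1 Caching with Compression States

**Menus.** A *menu* consists of states $0,1,\dots,m$, listed by size, where $0$ means absent. Converting an object from $a$ to $b$ costs $d(a,b)\ge0$. We assume the triangle inequality and $d(a,a)=0$, but not symmetry. The *round-trip cost*

$$r(a,b)=d(a,b)+d(b,a)$$

is assumed positive for $a\ne b$, and is therefore a metric.

**Instances.** There are $N$ objects, which we call experts, and they share the menu. Expert $i$ has its own sizes $0=s_i(0)<s_i(1)\le\dots\le s_i(m)$. Given a budget $B$, a configuration $x=(x_1,\dots,x_N)$ is *feasible* if $\sum_i s_i(x_i)\le B$. The *capacity* is the largest number of non-absent experts in a feasible configuration.

**Requests.** A request is a pair $(i,c)$, where $c:\{0,\dots,m\}\to[0,\infty]$ is nonincreasing and $c(x_i)$ is finite for some feasible $x$. A policy starts with all experts absent. On seeing a request, it moves to a feasible configuration $x$, pays for the conversions, and pays the service cost $c(x_i)$.

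A policy is $R$-competitive if its expected cost on every fixed request sequence is at most $R\cdot\mathrm{OPT}$ plus a constant depending only on the instance. Here $\mathrm{OPT}$ is the optimal offline cost. For a given menu and $k\ge2$, let $\mathrm{Det}(k)$ and $\mathrm{Rand}(k)$ be the optimal deterministic and randomized ratios, in the worst case over instances of capacity at most $k$.

### 2.2 The Reach of Existing Guarantees

**Two States.** Generalized caching allows arbitrary sizes and loading costs, and has an $O(\log k)$-competitive algorithm (Bansal et al., 2012; Adamaszek et al., 2018). Layered paging (Angelopoulos et al., 2025) models the request order of MoE inference. Both models have a single resident state.

**Structured Menus.** In writeback-aware caching (Beckmann et al., 2020) and multi-level paging (Bansal et al., 2021), the resident states of an object have equal size. Bansal et al. (2021) state an $O(\log^2k)$ bound for arbitrary weights and give a reduction from online set cover. Doron-Arad and Naor (2026) point out that their polynomial lower bound for set cover carries over to multi-level paging, so some dependence on the weights is in fact unavoidable. In metric allocation (Bansal and Coester, 2022), the conversion cost is proportional to the amount of resource moved. These models do not capture states such as ZipMoE's two partial forms, neither of which contains the other.

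**General Task Systems.** Our problem is a metrical task system (Borodin et al., 1992) with up to $(m+1)^N$ states. The general bound is quadratic in the logarithm of the number of states (Bubeck et al., 2019), which here is polynomial in $k$ at best.

### 2.3 From Conversion Costs to Competitive Ratios

Fix states $a<b$. Among the states in $(a,b]$, consider the farthest from $a$ and the nearest to $a$:

$$D(a,b)=\max_{a<h\le b}\frac{r(a,h)}{r(a,b)},\qquad W(a,b)=\max_{a<e\le b}\frac{r(a,b)}{r(a,e)}.$$

Both numbers are at least $1$. They describe two different difficulties.

**(I) A Far Intermediate State Is a Trap.** Keeping an expert in $h$ instead of $b$ saves memory, but makes a later move to $a$ more expensive by a factor $D(a,b)$. The offline policy knows which experts to leave in $b$.

**(II) A Near Intermediate State Creates a Covering Problem.** The offline policy can move a few experts from $b$ to $e$, and then shuttle them cheaply between $e$ and $a$. Choosing those experts online is a set cover problem with about $W(a,b)$ elements, which costs a factor $\log W(a,b)$.

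**(III) The Two Effects Multiply.** We will show that their product at a common pair is the right measure, and that it accounts for the whole ratio up to the factor $\log k$.

**Definition 2.1.** The invariants of a menu are

$$D=\max_{a<b}D(a,b),\qquad \kappa=\max_{a<b}\;D(a,b)\bigl(1+\ln W(a,b)\bigr).$$

## 3 PermitCache Design

### 3.1 Overview

PermitCache buys *permits*, which allow experts to stay in small states until enough service cost has accumulated. A deterministic fractional solution says which permits are worth buying. Randomized rounding turns it into purchases that always meet the budget.

Several ingredients are standard:

- phases defined by accumulated cost (Borodin et al., 1992);
- knapsack-cover inequalities (Carr et al., 2000; Bansal et al., 2012);
- multiplicative updates of bottleneck variables (Alon et al., 2006);
- exponential thresholds (Buchbinder et al., 2014).

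The dependence on $\kappa$ comes from the prices, the eligibility rule and the block rounding below.

By Lemma B.1, we may charge conversions according to $r$, and assume that every request has $c(m)=0$ and $c(0)\le r_{\min}$. Here $r_{\min}$ and $r_{\max}$ denote the extreme positive values of $r$. Let $M=m(m+1)/2$.

### 3.2 Permits and Routes

For each of the $M$ pairs $a<j$, define a *length*, a *price* and a *boost*:

$$\lambda(a,j)=\min_{b\ge j}r(a,b),\qquad \pi(a,j)=\max_{a<h\le j}r(a,h),\qquad \gamma(a,j)=1+\ln\frac{\lambda(a,j)}{\lambda(a,a+1)}.$$

Note that $\lambda(a,j)$ is nondecreasing in $j$.

**Permits.** Each triple $(i,a,j)$ has a clock, which advances by $c(j-1)$ after a request $(i,c)$ is served. When the clock reaches $\lambda(a,j)$, its current *phase* ends and it restarts from zero. Each phase has one permit $f$, of *type* $(i,a,j)$, which expires when the phase ends. We write $\lambda_f,\pi_f,\gamma_f$ for its parameters.

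**Routes.** We regard expert $i$ as made of *pieces* $(i,j)$, $1\le j\le m$, of sizes $\sigma_{ij}=s_i(j)-s_i(j-1)$. This is only an accounting device. For $a<j$, the *route* $(i,a,j)$ is the set of current permits of types $(i,a,j')$ with $j'\ge j$.

A set of permits *frees* piece $(i,j)$ if it contains the route $(i,a,j)$ for some $a<j$. It then also frees every higher piece of $i$. Hence the unfreed pieces of each expert form a prefix $1,\dots,x_i$, and this defines a configuration $x$. The policy always uses the configuration defined by the permits it owns.

### 3.3 Fractional Planning

Each permit has a value $y_f$, initially zero, and is *full* if $y_f\ge1$. Let $U$ be the set of pieces not freed by the full permits, and put

$$E=\sum_{(i,j)\in U}\sigma_{ij}-B,\qquad \alpha_{ij}=\min\{1,\sigma_{ij}/E\}\quad\text{when }E>0.$$

**Eligibility.** A route $(i,a,j)$ is *eligible* if every route $(i,a',j)$ of the same piece contains a non-full permit of length at least $\lambda(a,j)$. In particular, its piece lies in $U$. This rule prevents short permits from disturbing the rounding of longer ones.

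The *mass* $p(i,a,j)\in[0,1)$ of an eligible route is the smallest value $y_f$ on it. We choose a permit attaining this minimum as its *bottleneck*. Ineligible routes have mass zero. Before each request, the planner raises the values of bottlenecks until

$$E\le0\qquad\text{or}\qquad\sum_{i}\sum_{a<j}\alpha_{ij}\,p(i,a,j)\ge16M.\tag{1}$$

### 3.4 Block Rounding

Each expert draws an independent threshold $\xi_i\sim\mathrm{Exp}(1)$ once. The policy buys a permit $f$ of expert $i$ when $f$ is full or $\gamma_fy_f\ge\xi_i$. These purchases may free too little memory, so we supplement them.

**Block Construction.** Fix a pair $(a,j)$, list the experts by nonincreasing $\sigma_{ij}$, and write $p_i=p(i,a,j)$. We record the vector $p$ twice per request, once after planning and once after expirations. Differences between consecutive records are applied one coordinate at a time.

The list is divided into intervals called *blocks*. Initially there is one block, which is *idle*. Each block counts the total absolute change of its coordinates since its creation. When the count reaches $1$, the block is merged with a neighbor, if it has one, and the result is replaced by new blocks:

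- If its mass is below $3$, it becomes one idle block.
- Otherwise, it is cut greedily into non-idle blocks of mass in $[3,7)$.

**Representatives.** Let $p_i^0$ be the mass of expert $i$ when its block was created. The expert is *alive* if $p_i$ has been positive from that moment on. The *representative* of a non-idle block is its alive expert with the smallest $\xi_i/p_i^0$. The policy buys all missing permits on the representative's route $(i,a,j)$.

Appendix A gives the pseudocode, including a deterministic variant, and Appendix B proves the following guarantee.

**Theorem 3.1.** *For every menu and every $k\ge2$,*

$$\mathrm{Det}(k)=O(m^5Dk),\qquad \mathrm{Rand}(k)=O\bigl(m^8\kappa\log(mk)\bigr).$$

## 4 Lower Bounds

Both invariants are necessary for each individual menu. The following bounds, proved in Appendix C, place no restriction on running time.

**Theorem 4.1.** *There is an absolute constant $c_0>0$ such that, for every menu and every $k\ge2$,*

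$$\mathrm{Det}(k)=\Omega\bigl(m^{-2}k\min\{D,2^{k/4}\}\bigr),\qquad \mathrm{Rand}(k)=\Omega\bigl(m^{-2}(\log k+\min\{\kappa,k^{c_0}\})\bigr).$$

**Why Proofs of Proximity Appear.** The offline policy hides a codeword in its choice of experts to keep in state $b$. The adversary reveals the message one bit at a time. Codes were used in a related way by Bienkowski et al. (2019), whose adversary can issue any number of forcing requests at no cost to the offline policy.

In our setting each forcing step costs the offline policy a conversion. A constant fraction of the steps must therefore hurt the online policy, even though most of them reveal nothing new. PCPs of proximity provide tests with this property. Korman (2004) used PCP-based hardness against polynomial-time online algorithms, whereas we use only the combinatorial soundness of the tests. To gain the factor $\log W$, we place these tests on the tree construction of Levin (2026).

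**The Product Form.** The next statement combines the set cover reduction of Bansal et al. (2021) with Levin's lower bound. It shows that $O(\kappa\log k)$ cannot be improved in general by more than doubly logarithmic factors.

**Proposition 4.2.** *Suppose that $n=\lfloor W(a,b)\rfloor$ is sufficiently large and $(\log_2n)^2\le k-1\le2^n$. Then*

$$\mathrm{Rand}(k)=\Omega\left(\frac{\log k\,\log n}{m(\log\log k+\log\log n)}\right).$$

## 5 Evaluation of Concrete Menus

**ZipMoE.** Let $u$ be the time to read an expert's sign and mantissa bits. Let $\rho u$, with $0<\rho\le1$, be the time to read its compressed exponents, and let $\tau$ be the decompression time. Discarding is free, and we assume that a full tensor returns to a smaller resident state by rereading. In size order, the states are absent, exponents only ($\mathcal E$), sign and mantissa only ($\mathcal S$), both ($\mathcal C$), and full ($\mathcal F$). The round-trip costs, in units of $u$, are as follows.

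| | $\mathcal E$ | $\mathcal S$ | $\mathcal C$ | $\mathcal F$ |
|---|---|---|---|---|
| absent | $\rho$ | $1$ | $1+\rho$ | $1+\rho+\tau/u$ |
| $\mathcal E$ | | $1+\rho$ | $1$ | $1+\rho+\tau/u$ |
| $\mathcal S$ | | | $\rho$ | $1+\rho+\tau/u$ |
| $\mathcal C$ | | | | $1+\rho+\tau/u$ |

Hence

$$D=1+\rho,\qquad \kappa=1+\max\Bigl\{\rho,\ \ln\frac{1+\rho+\tau/u}{\rho}\Bigr\}.$$

The measurements of Yang et al. (2026) correspond to $0.36\le\rho\le0.48$, and to $\tau\le u$ with at least three threads. Then $\kappa<3$, however fast decompression becomes.

This yields an end-to-end guarantee. Suppose each request reconstructs its expert in a work buffer outside the budget, at the nonincreasing cost $c(x)=d(x,\mathcal F)$, and then runs on the GPU for a time independent of the cache. Let the offline competitor choose any feasible configurations, keep the data fetched for a request at no extra cost, and overlap I/O, decompression and GPU work arbitrarily.

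**Corollary 5.1.** *Up to an additive constant, the expected total latency of PermitCache is $O(\kappa\log k)$ times that of this competitor.*

*Proof.* Charging the competitor separately for the data it keeps at most doubles its work. Its latency is at least one third of its total work on the three resources. The latency of PermitCache, even without overlap, is its cost plus the common GPU work. Apply Theorem 3.1. ∎

**Compressing on the Device.** Suppose the disk holds only full tensors, loading costs $1$, and compression costs $z$. The states absent, compressed and full have $r(0,1)=1+z$ and $r(0,2)=1$. Thus $D=\kappa=1+z$, and the worst-case randomized ratio is $\Omega(z)$ for $z\le k^{c_0}$. Preparing compressed copies offline, as ZipMoE does, removes this obstruction.

**Read and Write Copies.** If a read copy costs $1$ and a write copy costs $w\ge1$, then $D=1$ and $\kappa=1+\ln w$. Theorem 3.1 gives the ratio $O(\log k\,\log(2w))$, for arbitrary sizes. Proposition 4.2 nearly matches it within the stated range.

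## 6 Discussion

**The Remaining Gap.** For bounded $m$, the randomized bounds match when $\kappa=O(1)$. They nearly match for menus with $D=O(1)$ in the range of Proposition 4.2. In general they differ by up to a factor $\log k$. For example, we do not know whether on-device compression admits the ratio $O(z+\log k)$.

**Scope.** All experts share one table of conversion costs, as is natural in MoE models. The lower bounds choose sizes and requests adversarially, so a particular deployment may be easier. We have not optimized the dependence on $m$, and we make no claim about empirical performance.

## 7 Conclusion

The difficulty of caching with several representations can be read from the table of conversion costs. For a bounded number of states and a sufficiently large cache, $D$ determines the deterministic ratio up to a constant factor, and $\kappa$ determines the randomized ratio up to a logarithmic factor. A designer can compute both numbers before choosing a policy or collecting a trace.

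## A The PermitCache Algorithm

When $E>0$, let $g_f$ be the sum of $\alpha_{ij}$ over the eligible routes $(i,a,j)$ whose bottleneck is $f$. Put $K=M(2k+1)$ and $\delta=1/K$.

**Algorithm 1.** Draw the thresholds $\xi_i$. Then, for each request:

1. While (1) fails, set $\Delta=\min\{\lambda_f/g_f:g_f>0\}$, multiply each $y_f+\delta$ by $1+\Delta g_f/\lambda_f$, and recompute $U$, $E$, the masses and the bottlenecks.
2. Record the masses and update the blocks.
3. For every expert $i$, buy each unowned current permit with $y_f\ge1$ or $\gamma_fy_f\ge\xi_i$.
4. For every pair $(a,j)$ and every non-idle block, buy the missing permits on the representative's route.
5. Move to the configuration defined by the owned permits, and serve the request.
6. Advance the clocks and replace expired permits by new ones of value zero. Record the masses and update the blocks.

**Deterministic Variant.** Replace Steps 1–4 by the following. While $E>0$, add $\Delta g_f/\lambda_f$ to each $y_f$, with $\Delta$ as large as possible subject to all values staying at most $1$. Then buy the full permits.

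Both loops terminate. An iteration of Step 1 doubles $y_f+\delta$ for some non-full permit, and a deterministic iteration makes a permit full. The values $y_f$ and the blocks do not depend on the thresholds.

## B Theoretical Analysis of PermitCache

We first justify the normalization. Throughout, "const" denotes a quantity independent of the request sequence.

**Lemma B.1.** *Charging $r$ instead of $d$ for conversions changes competitive ratios by a factor of at most $m+1$. For upper bounds, it suffices to handle requests with $c(m)=0$ and $c(0)\le r_{\min}$.*

*Proof.* Close each expert's walk with one extra conversion, and decompose it into simple cycles. A cycle has at most $m+1$ arcs. For each arc $(a,b)$, the triangle inequality bounds $r(a,b)$ by the $d$-length of the cycle. Thus every policy satisfies $\mathrm{cost}_d\le\mathrm{cost}_r\le(m+1)\mathrm{cost}_d+\mathrm{const}$, which gives the first claim.

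Every policy pays at least $c(m)$, so we may subtract it from $c$. Let $c^*$ be the least service cost of a feasible configuration, and put $c'=\min\{c,c^*+2Nr_{\max}\}$. Replace the request by $n$ copies of $c'/n$, with $n$ large. This does not increase $\mathrm{OPT}$.

Given a policy for the new sequence, make the same conversions and serve the original request at the visited configuration with the least $c'$. If $c'\ne c$ there, make a round trip to a configuration attaining $c^*$ and serve it there. Conversions after the service can be merged into the next move. This costs no more than the given policy. ∎

**Lemma B.2.** *Every permit satisfies $\lambda_f\le\pi_f\le D\lambda_f$ and $\gamma_f\pi_f\le\kappa\lambda_f$.*

*Proof.* We have $\lambda(a,j)\le r(a,j)\le\pi(a,j)$. Choose $b\ge j$ with $r(a,b)=\lambda(a,j)$. Then $\pi(a,j)\le D(a,b)\lambda(a,j)$. No state above $b$ is closer to $a$ than $b$ is, so $\lambda(a,a+1)$ is attained in $(a,b]$. Hence $\gamma(a,j)=1+\ln W(a,b)$. ∎

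**Lemma B.3.** *The policy's cost is at most $6$ times the total price of the permits it buys, plus a constant.*

*Proof.* Suppose expert $i$ moves up from $\ell$ to $\ell'$ between consecutive requests. Previously the policy owned a route $(i,a,\ell+1)$, and now it does not own the route $(i,a,\ell')$. So an owned permit of type $(i,a,j)$ with $j\ge\ell'$ has expired. The move costs at most $r(a,\ell)+r(a,\ell')\le2\pi(a,j)$.

Similarly, after a move down from $\ell'$ to $\ell$, the policy owns a route $(i,a,\ell+1)$ and has just bought a permit of type $(i,a,j)$ with $j\ge\ell'$. The same bound applies. Each permit is charged at most once in each direction.

If expert $i$ is served in state $\ell<m$, the policy owns a permit $f$ of some type $(i,a,\ell+1)$. Its clock advances by the service cost $c(\ell)$. A phase accumulates less than $2\lambda_f\le2\pi_f$. ∎

Next, we construct the set of permits against which the planner competes.

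**Definition B.4 (Benchmark).** Fix an optimal offline policy. A permit of type $(i,a,j)$ belongs to $P^*$ if, at some request during its phase, that policy has expert $i$ in a state $\ell<j$ with $\lambda(\ell,j)\ge\lambda(a,j)$. Let $F^*=\sum_{f\in P^*}\lambda_f$.

**Lemma B.5.** $F^*\le M\cdot\mathrm{OPT}+\mathrm{const}$.

*Proof.* Consider a completed phase of type $(i,a,j)$ whose permit is in $P^*$. If the offline policy has expert $i$ below $j$ at every request of the phase, its service cost on $i$ is at least the clock total, hence at least $\lambda(a,j)$. Otherwise, it moves $i$ between $\ell$ and a state at least $j$ during the phase, paying at least $\lambda(\ell,j)\ge\lambda(a,j)$. Phases of one type are disjoint, and each expert has $M$ types. Unfinished phases contribute a constant. ∎

**Lemma B.6.** *Whenever $E>0$ during planning, $\sum_{f\in P^*}g_f\ge1$ and $\sum_fg_f\le K$.*

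*Proof.* Let $x^*$ be the offline configuration at the current request. Since it is feasible, the pieces $(i,j)\in U$ with $x_i^*<j$ have total size at least $E$. Their coefficients $\alpha_{ij}$ therefore sum to at least $1$. It suffices to find, for each such piece, an eligible route whose bottleneck is in $P^*$.

Write $\ell=x_i^*$. All permits of the route $(i,\ell,j)$ are in $P^*$, so we are done if it is eligible. Suppose it is not. Every route of the piece has a non-full permit, because the piece is in $U$. Choose a route $(i,a,j)$ whose longest non-full permit is as short as possible, and call that length $\lambda^\circ$.

This route is eligible, since $\lambda(a,j)\le\lambda^\circ$. Ineligibility of $(i,\ell,j)$ means that $\lambda^\circ<\lambda(\ell,j)$. The bottleneck of the chosen route is non-full, say of type $(i,a,j')$ with $j'\ge j$. Therefore

$$\lambda(a,j')\le\lambda^\circ<\lambda(\ell,j)\le\lambda(\ell,j'),$$

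and the bottleneck is in $P^*$.

For the second inequality, suppose first that $U$ has total size at least $2B$. Then $E$ is at least half of that size, so $\sum_U\alpha_{ij}\le2$ and $\sum_fg_f\le2m\le K$. Otherwise, suppose $n$ experts have pieces in $U$. The $\lfloor n/2\rfloor$ of them with the least total size in $U$ fit in the budget, so $n\le2k+1$. Each has $M$ routes. ∎

Let $F=\sum_f\lambda_fy_f$, where every permit is counted with its final value.

**Lemma B.7.** *Algorithm 1 has $F\le17M\log_2(2K+2)\,F^*$. The deterministic variant has $F\le KF^*$.*

*Proof.* During an iteration of Step 1, condition (1) fails, so $\sum_fg_fy_f<16M$. The iteration increases $\sum_f\lambda_fy_f$ by

$$\Delta\sum_fg_f(y_f+\delta)\le(16M+1)\Delta.$$

Consider $\Phi=\sum_{f\in P^*}\lambda_f\log_2(1+y_f/\delta)$. Since $\log_2(1+t)\ge t$ on $[0,1]$, Lemma B.6 shows that $\Phi$ increases by at least $\Delta$. Only non-full permits are raised, so $y_f+\delta\le2(1+\delta)$ always holds. Thus $\Phi\le\log_2(2K+2)F^*$, which proves the first claim.

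A deterministic iteration increases $\sum_f\lambda_fy_f$ by at most $K\Delta$. It increases $\sum_{f\in P^*}\lambda_fy_f$ by at least $\Delta$, and this sum never exceeds $F^*$. ∎

We now turn to the rounding.

**Lemma B.8.** *Fix a pair $(a,j)$. Between restructurings, an idle block is the only block and has mass below $4$, while each non-idle block has mass in $(2,8)$. At most $20F/\lambda(a,j)$ non-idle blocks are ever created.*

*Proof.* Between restructurings, all counts are below $1$, which gives the mass bounds. One coordinate changes by less than $1$ at a time. So a non-idle block whose count reaches $1$ has mass in $(1,9)$, and its union with a neighbor has mass in $(3,17)$. By induction, an idle block arises only when there is no neighbor. Each restructuring creates at most five blocks and uses up at least one unit of change.

It remains to bound the total absolute change of $p$. Between two records, $p_i$ changes by at most the total change of the values on its route, plus $1$ if the route's eligibility changes. Both terms depend only on permits of expert $i$ of length at least $\lambda(a,j)$.

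Such a permit rises to its final value $y_f$ and is then replaced by a permit of value zero, contributing at most $2y_f$ to the first term. It can change eligibility only by becoming full and by expiring afterwards, contributing at most $2y_f$ to the second. The total change is thus at most $4F/\lambda(a,j)$. ∎

Call an expert a *survivor* of a non-idle block if it is alive at the last moment before the coordinate change that ends the block, or at the end of the input if the block is never replaced. Every other expert has contributed at least $p_i^0$ to a count that is below $1$. Hence

$$\sum_{i\text{ survivor}}p_i^0>2.\tag{2}$$

In particular, representatives always exist.

**Lemma B.9.** *Every configuration used by Algorithm 1 is feasible.*

*Proof.* If $E\le0$, the full permits suffice. Otherwise, (1) gives a pair $(a,j)$ with $\sum_i\alpha_{ij}p_i\ge16$. This pair has no idle block.

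The coefficients $\alpha_{ij}$ are nonincreasing along the list. So each representative's coefficient is at least every coefficient in the next block. Since all blocks have mass below $8$,

$$16\le\sum_i\alpha_{ij}p_i\le8+8\sum_{i\text{ representative}}\alpha_{ij}.$$

The representatives' pieces therefore have total size at least $E$. They lie in $U$, because their routes have positive mass, and Step 4 frees them. ∎

**Lemma B.10.** *The expected total price of the permits bought by Algorithm 1 is at most $62mM\kappa F$.*

*Proof.* Step 3 buys $f$ with probability at most $(1+\gamma_f)y_f$. By Lemma B.2, its expected expense is at most $2\kappa F$.

For Step 4, fix a non-idle block of a pair $(a,j)$. For its experts with $p_i^0>0$, the variables $t_i=\xi_i/p_i^0$ are independent exponentials with rates $p_i^0$.

While expert $i$ is alive, no permit on its route expires, since an expiration would produce a record of mass zero. Every permit on the route therefore has value at least $p_i^0$. Consequently, the block buys a permit of type $(i,a,j')$ at most once, and only if $t_i>\gamma(a,j')$.

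Expert $i$ can be the representative only if $t_i$ is at most the variable of every other survivor. The set of survivors does not depend on the thresholds, and by (2) the other survivors have total rate above $1$. The purchase thus has probability at most

$$\int_{\gamma(a,j')}^\infty p_i^0\,e^{-t}\,dt=p_i^0\,e^{-\gamma(a,j')}.$$

The block's expected expense is therefore at most

$$7\sum_{j'\ge j}\pi(a,j')e^{-\gamma(a,j')}=\frac7e\sum_{j'\ge j}\frac{\pi(a,j')}{\lambda(a,j')}\,\lambda(a,a+1)\le3m\kappa\,\lambda(a,j).$$

By Lemma B.8, each of the $M$ pairs contributes at most $60m\kappa F$. ∎

**Theorem 3.1 (Restated).** $\mathrm{Det}(k)=O(m^5Dk)$ *and* $\mathrm{Rand}(k)=O(m^8\kappa\log(mk))$.

*Proof.* Algorithm 1 is feasible by Lemma B.9. By Lemmas B.3, B.10, B.7 and B.5, its ratio under $r$ is $O(mM^3\kappa\log K)$.

The deterministic variant is feasible because it reaches $E\le0$. By Lemma B.2, its full permits have total price at most $DF$. Its ratio under $r$ is therefore at most $6DKM$. Lemma B.1 contributes a further factor $m+1$ to both bounds. ∎

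## C Theoretical Analysis of the Lower Bounds

We charge conversions according to $r$ throughout, and restore the factor $m+1$ from Lemma B.1 at the end.

### C.1 From Requests to Clauses

A *demand* is a feasible configuration $\theta$. It is served by moving to any feasible configuration $x$ with $x\ge\theta$ coordinatewise.

**Lemma C.1.** *A deterministic or randomized lower bound for serving demands also holds for serving requests.*

*Proof.* A *sweep* requests each expert $i$ once, with cost $\infty$ below $\theta_i$ and cost $0$ elsewhere. Replace each demand by $\lceil2Nr_{\max}/r_{\min}\rceil$ sweeps. This does not increase the offline cost.

Simulate a given online policy on these requests. If it makes no conversion during some sweep, its configuration in that sweep serves the demand, and we move there. Otherwise we move to $\theta$. In the latter case the simulated policy has paid at least $2Nr_{\max}$, which covers our moves into and out of $\theta$. The triangle inequality covers all our other moves. ∎

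**Definition C.2 (Gadget).** Fix $a<b$ and a state $h\in(a,b]$ with $\Lambda:=r(a,h)\ge r(a,b)$. Let $e\in(a,b]$ be a state nearest to $a$. Let $V$ be a finite set with weights $w_v\ge0$, and let $P\ge0$.

The experts are the points of $V$ and a dummy $*$ of weight zero. Put $s^\circ=0$ if $a=0$, and $s^\circ=1$ otherwise. The sizes and the budget are

$$s_v(\ell)=\begin{cases}s^\circ&1\le\ell\le a,\\ s^\circ+P+1&a<\ell\le h,\\ s^\circ+P+1+w_v&\ell>h,\end{cases}\qquad B=(|V|+1)s^\circ+|V|(P+1)+P.$$

We use two kinds of demand:

- The *control* demand is $h$ on $V$ and $a$ on the dummy.
- For a nonempty $C\subseteq V$, the *clause* demand is $a$ on $C$ and $a+1$ elsewhere.

The input starts with a control demand and continues in *rounds*. A round is a list of clauses followed by a control demand.

*Remark.* Ties between sizes are inessential. For sufficiently small $\epsilon>0$, adding $\epsilon\ell$ to each size $s_v(\ell)$ and $\epsilon mN$ to the budget leaves the feasible configurations unchanged.

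The distances from $a$ take at most $m+1$ values, including $0$ and $\Lambda$. Two consecutive values in $[0,\Lambda]$ therefore differ by at least $\Lambda/m$. So there is a set $Q$ of states, with $a\in Q$ and $h\notin Q$, such that entering or leaving $Q$ costs at least $\Lambda/m$. We call such a conversion a *crossing*.

For an online policy and a round, let $Z\subseteq V$ be the experts whose state is in $Q$ at the start of the round. Let $A\subseteq V\setminus Z$ be the other experts that visit $a$ during the round. Each member of $A$ makes a crossing.

**Lemma C.3.** *The gadget has the following properties.*

1. *The set $Z$ has weight at most $P$. Every clause meets $Z\cup A$ as soon as it has been served.*
2. *Between rounds, an offline policy can keep any set $Y$ of weight at most $P$ in state $b$, and the rest of $V$ in state $h$. If $h=b$, no weight restriction is needed. Changing $Y$ costs at most $2\Lambda$ per point added or removed.*
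3. *If $Y'\subseteq Y$ meets all $n$ clauses of a round, this policy can serve the round at cost at most*
$$\bigl(4|Y'|+2(n+1)/W(a,b)\bigr)\,r(a,b).$$

*Proof.* In a configuration serving the control demand, the experts above $h$ have total weight at most $P$. They include $Z$, because $h\notin Q$. Also, no feasible configuration has all $|V|+1$ experts above $a$. A configuration serving a clause $C$ thus has some member of $C$ in state $a$. This proves (1).

A configuration is feasible if some expert is in state $a$ and the experts above $h$ have weight at most $P$. Between rounds, the offline policy keeps the dummy in $a$. Since $r(h,b)\le2\Lambda$, this proves (2).

For (3), move $Y'$ and the dummy to $e$ for the duration of the round, except that one suitable member of $Y'$ is in $a$ for each clause. The bound follows from $r(b,e)\le2r(a,b)$ and $r(a,e)=r(a,b)/W(a,b)$. ∎

### C.2 Tests That Reveal One Bit

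We use the existence of polynomial-size PCPs of proximity with a constant number of queries (Ben-Sasson et al., 2006; Dinur, 2007), with the verifier's checks written as clauses.

**Theorem C.4 (PCPs of Proximity).** *There is an absolute constant $\varepsilon\in(0,1]$ with the following property. For every satisfiable Boolean circuit there is a 3-CNF formula of polynomial size, on the circuit's inputs and auxiliary variables, such that:*

- *every accepted input extends to a satisfying assignment;*
- *if an input is at relative Hamming distance more than $1/32$ from every accepted input, then every extension falsifies at least an $\varepsilon$ fraction of the clauses.*

Put $\eta=\varepsilon/4000$. A *test* is a nonempty subset of $V$ with at most three points. A set $Z$ of weight at most $2$ is *good* for a distribution on tests if it is disjoint from a random test with probability at most $\eta$.

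**Lemma C.5.** *For all integers $n,q\ge1$, there are a weighted set $V$ of size polynomial in $n$ and $q$, an integer $H\ge q$, and test distributions $\mathcal D_{j,\beta}$ for $1\le j\le n$ and $\beta\in\{0,1\}$, with the following properties.*

1. *Under each distribution, each point lies in the test with probability at most $1/q$.*
2. *For every $z\in\{0,1\}^n$, there are sets $Y_1,\dots,Y_n$ of weight $2$ such that $Y_j$ meets every test of $\mathcal D_{j,z_j}$. The sequence $\emptyset,Y_1,\dots,Y_n,\emptyset$ adds and removes at most $4H$ points in total.*
3. *If $Z_0$ is good for $\mathcal D_{j,0}$ and $Z_1$ is good for $\mathcal D_{j,1}$, then $|Z_0\triangle Z_1|\ge H/8$.*

*Proof.* By the Gilbert–Varshamov bound, there is a linear code $\mathrm{Enc}:\{0,1\}^n\to\{0,1\}^{n'}$ with $n'=O(n)$ and relative distance at least $1/4$. The affine space $C_{j,\beta}=\{\mathrm{Enc}(z):z_j=\beta\}$ is recognized by a circuit of polynomial size. Let $\psi_{j,\beta}$ be its formula from Theorem C.4. We repeat literals so that each clause has exactly three occurrences. Let $S=\mathrm{poly}(n)$ bound the number of variables of each formula.

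*Points and weights.* For each $(j,\beta)$, take $q$ copies of $\psi_{j,\beta}$, each on its own variables, including its own inputs. Add $H=nqSn'$ *bulk* variables, arranged in $nqS$ rows of length $n'$. The set $V$ consists of both literals of every variable, and each literal has the weight of its variable.

A bulk variable has weight $1/H$. A variable $v$ in a copy has weight

$$w_v=\frac1{2q}\Bigl(\phi_v+\frac{\mathbf 1[v\text{ is an input}]}{n'}\Bigr),$$

where $\phi_v$ is its fraction of the literal occurrences in that copy. For a given $(j,\beta)$, call the bulk variables and the variables in the copies of $\psi_{j,\beta}$ *active*. The active variables have total weight $2$.

*Tests.* The distribution $\mathcal D_{j,\beta}$ chooses uniformly among three kinds of test.

- (a) Choose an active variable $v$ with probability $w_v/2$, and output $\{v,\neg v\}$.
- (b) Output a uniform clause of a uniform active copy.
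- (c) Choose a uniform active copy and a uniform bulk variable $v$. Let $v'$ be the input of that copy in the column of $v$. Output $\{v,\neg v'\}$ or $\{\neg v,v'\}$ with equal probability.

Property (1) holds because a given copy is involved with probability at most $1/q$, and a given bulk variable with probability at most $1/H$.

For (2), write $\mathrm{Enc}(z)$ in every bulk row, and give every copy of $\psi_{j,z_j}$ a satisfying extension of $\mathrm{Enc}(z)$. Let $Y_j$ be the true literals of these active variables. It meets all three kinds of test. The total number of changes is at most $2H+2nqS\le4H$.

For (3), let $Z$ be good for $\mathcal D_{j,\beta}$. It misses each kind of test with probability at most $3\eta$. By (a), the active variables with neither literal in $Z$ have weight at most $6\eta$. The weight of $Z$ does not exceed the total weight of the active variables. So the active variables with both literals in $Z$, which we call *doubled*, also have weight at most $6\eta$.

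Set a variable to true exactly when its positive literal is in $Z$. A test that is false as a disjunction either misses $Z$ or involves a doubled variable. A test of kind (b) or (c) involves a given variable $v$ with probability at most $6w_v$. Each of these kinds is therefore false with probability at most $3\eta+36\eta=39\eta$.

Average over the active copies. By Theorem C.4 and (b), the average relative distance from a copy's input to $C_{j,\beta}$ is at most $1/32+39\eta/\varepsilon$. By (c), the average relative distance between the bulk and the repeated input of a copy is at most $78\eta$. These two bounds sum to less than $1/16$.

Hence the bulk assignment is within distance $H/16$ of a repeated word of $C_{j,\beta}$. Repeated words of $C_{j,0}$ and $C_{j,1}$ are at distance at least $H/4$. The bulk assignments of $Z_0$ and $Z_1$ thus differ in at least $H/8$ variables. ∎

### C.3 One Round

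We now amplify the cost of starting a round with a set that is not good. The tree, its boundary clauses and the subtree count follow Levin (2026). Random tests take the place of his colors, which makes the argument work against a policy that already holds $Z$.

Fix a constant integer $L$ with $(1-\eta/2)^L\le2^{-10}$. Given an integer $T\ge1$ and a test distribution $\mathcal D$, generate a round as follows.

1. Take a complete binary tree with $2T$ levels. Give each vertex $L$ independent tests from $\mathcal D$.
2. Independently, choose a uniform root-to-leaf path $v_1,\dots,v_{2T}$.
3. For $i=1,\dots,T$, issue *batch* $i$ in a fixed order. For each subtree $G$ rooted at $v_i$ with fewer than $T$ vertices, and each choice of one test at every vertex of $\partial G$, the batch contains the union of the chosen tests as a clause.

Here a subtree rooted at $v$ is a connected set of vertices with top vertex $v$, or the empty set. Its boundary $\partial G$ consists of the children of its vertices that lie outside $G$, and the boundary of the empty subtree is $\{v\}$.

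There are at most $4^s$ subtrees with $s$ vertices and a given root, and each boundary used has at most $T$ vertices. So the round has at most $T(4L)^T$ clauses. The path meets every such boundary. Hence, if $Y$ meets every test of $\mathcal D$, some $Y'\subseteq Y$ with $|Y'|\le2TL$ meets all the clauses.

**Lemma C.6.** *Let $P=2$. Suppose each point lies in a test from $\mathcal D$ with probability at most $\eta/(6LT^2)$. If a deterministic policy starts the round with a set $Z$ that is not good for $\mathcal D$, then $\mathbb E|A|\ge T^2/6$.*

*Proof.* First fix all the tests. Call a vertex *covered* once each of its tests meets the current set $Z\cup A$.

After batch $i$, the maximal covered subtree rooted at $v_i$ has at least $T$ vertices. Otherwise, every vertex of its boundary would have a test disjoint from $Z\cup A$. The union of these tests is a clause of the batch, contrary to Lemma C.3.

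Choose a covered subtree $G_i$ rooted at $v_i$ with exactly $T$ vertices, as a function of $v_1,\dots,v_i$. The next vertex $v_{i+1}$ is a uniform child of $v_i$. So, in expectation, $1+(T-1)/2$ vertices of $G_i$ are neither $v_{i+1}$ nor its descendants. These parts are disjoint for different $i$. Thus $G=\bigcup_iG_i$ is a covered subtree rooted at $v_1$, with

$$|G|\le T^2,\qquad\mathbb E\bigl[\,|G|\bigm|\text{tests}\bigr]\ge T^2/2.$$

Now consider the randomness of the tests. Fix any subtree rooted at $v_1$ with $1\le s\le T^2$ vertices, and expose its vertices in a fixed order. Call a vertex *fresh* if one of its tests is disjoint both from $Z$ and from all tests at earlier vertices.

The earlier tests contain at most $3LT^2$ points. Each new test therefore has this property with probability at least $\eta-\eta/2$. Given the past, a vertex fails to be fresh with probability at most $2^{-10}$. So at least half of the vertices fail with probability at most $2^s2^{-5s}=16^{-s}$.

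Since $\sum_{s\ge1}4^s16^{-s}=1/3$, with probability at least $2/3$ every such subtree has at least $s/2$ fresh vertices. On this event, $G$ carries at least $|G|/2$ pairwise disjoint tests that miss $Z$. All of them meet $A$. Hence $\mathbb E|A|\ge\frac23\cdot\frac{T^2}4$. ∎

### C.4 Proofs of the Lower Bounds

**Theorem 4.1 (Restated).** $\mathrm{Det}(k)=\Omega(m^{-2}k\min\{D,2^{k/4}\})$ *and* $\mathrm{Rand}(k)=\Omega(m^{-2}(\log k+\min\{\kappa,k^{c_0}\}))$.

*Proof.* Each construction can be repeated indefinitely, so additive constants do not matter.

*Part I: The deterministic bound.* Choose $a,b,h$ attaining $D$. Use the gadget with $n=k-1$ points of unit weight and $P=\lfloor n/4\rfloor$. It has $k$ experts, so its capacity is at most $k$.

In each round, demand the clause $V\setminus(Z\cup A)$ for as long as $|Z\cup A|<n/2$. Every clause enlarges $A$, and the round ends with $|A|\ge n/4$. The online policy thus pays at least $n\Lambda/(4m)$ per round.

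The clauses of a round are nested, and the last has more than $n/2$ points. The offline policy draws a set $Y$ of $P$ independent uniform points once. It serves each round by keeping one point of the last clause in state $a$, taken from $Y$ if possible, and the dummy in state $e$. The set $Y$ misses that clause with probability at most $2^{-P}$. The expected offline cost per round is therefore at most $4r(a,b)+2\Lambda2^{-P}$. Since $r(a,b)=\Lambda/D$, the ratio is $\Omega(k\min\{D,2^{k/4}\}/m)$.

*Part II: The logarithmic bound.* Give all nonzero states size $1$, set $B=k$, and let requests forbid only state $0$. Every load costs at least $\min_{\ell>0}r(0,\ell)$, and the offline policy can use a state attaining this minimum. This is paging, whose randomized ratio is $\Omega(\log k)$ (Fiat et al., 1991).

*Part III: The bound in terms of $\kappa$.* Choose $a<b$ attaining $\kappa$, and $h$ with $\Lambda=D(a,b)\,r(a,b)$. Put $T_0=1+\lfloor\log_{4L}W(a,b)\rfloor$, so that $D(a,b)T_0=\Omega(\kappa)$. Take any integer $n$ with $1\le n\le D(a,b)T_0$, and set $T=\min\{T_0,n\}$. Then

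$$n\le D(a,b)\,T,\qquad(4L)^T\le4L\,W(a,b).\tag{3}$$

Apply Lemma C.5 with $q=\lceil6LT^2/\eta\rceil$, and use the gadget with $P=2$. The number of experts is polynomial in $n$.

An *epoch* draws a uniform $z\in\{0,1\}^n$ and has $n$ stages. Stage $j$ consists of $J=\lceil H/T^2\rceil$ independent rounds generated from $\mathcal D_{j,z_j}$. Since $H\ge q\ge T^2$, we have $H\le JT^2\le2H$.

The offline policy uses $Y_j$ in stage $j$. Changing these sets costs at most $8H\Lambda$ per epoch. By Lemma C.3 and (3), a round costs at most $18TL\,r(a,b)$. The offline cost of an epoch is therefore at most

$$8H\Lambda+n\cdot\frac{2H}{T^2}\cdot18TL\,r(a,b)\le(8+36L)H\Lambda.$$

Now fix the coins of the online policy. Let $Z^0$ be its set $Z$ at the start of stage $j$. The earlier demands are independent of $z_j$, and hence so is $Z^0$. By Lemma C.5(3), with probability at least $1/2$ every set that is good for $\mathcal D_{j,z_j}$ differs from $Z^0$ in at least $H/16$ points.

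Condition on this event. Let $X$ be the number of crossings in the stage, and let $\mu$ be the probability that no round of the stage starts with a good set. Lemma C.6 gives $\mathbb EX\ge\mu JT^2/6\ge\mu H/6$. If some round does start with a good set, then $X\ge H/16$. Hence

$$\mathbb EX\ge\max\Bigl\{\frac{\mu H}6,\ \frac{(1-\mu)H}{16}\Bigr\}\ge\frac H{22}.$$

The expected online cost of an epoch is thus at least $nH\Lambda/(44m)$. Averaging over the policy's coins gives a ratio of $\Omega(n/m)$.

Finally, choose the largest admissible $n$ for which the polynomial bound on the number of experts is at most $k$. Then $n=\Omega(\min\{\kappa,k^{c_0}\})$ for an absolute constant $c_0>0$. If no such $n$ exists, $k$ is bounded by an absolute constant and Part II suffices. Returning from $r$ to $d$ loses a factor $m+1$ in all three parts. ∎

**Proof of Proposition 4.2.** We use the following result of Levin (2026, Theorem 1.1 and its proof). Under the stated conditions, there are a number $\nu\ge1$ and a distribution on online set cover instances with $k-1$ sets and at most $n$ elements, with two properties. Every instance has a cover of size at most $\nu$. Every deterministic online algorithm buys, in expectation,

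$$\Omega\left(\frac{\nu\log k\,\log n}{\log\log k+\log\log n}\right)$$

sets.

Use the gadget with $h=b$, unit weights and $P=0$, and let $V$ be the collection of sets. Each round presents an independent instance, with one clause for each element, listing the sets that contain it.

At the start of a round, all experts of $V$ are in state $b$. So $Z=\emptyset$, the set $A$ is a cover built online, and each of its members costs at least $r(a,b)$. By Lemma C.3 and $n\le W(a,b)$, the offline cost of the round is at most $8\nu\,r(a,b)$. Lemma B.1 completes the proof. ∎
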